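# A short convergence proof for the perturbed convex combination method for pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the weak convergence theorem of Alsahli, Salisu and Alotaibi for their perturbed convex combination method in Hilbert space. We assume that the operator is continuous and pseudo-monotone on the whole space and satisfies their Condition A, that a solution exists, and that the step sizes satisfy $\inf\beta_n>0$ and $\limsup\beta_n/\beta_{n+1}\le1$. The bound $\inf\beta_n>0$ is used in the original proof but missing from the printed statement, which we show is false without it. Our proof rests on the fact that the decrease of the energy is an affine function of the reference point. It needs no Lipschitz continuity, and it enlarges the parameter range from $0<\chi<1/2$, $\sigma^2<1/2$ to $\chi\ge0$, $\chi+\sigma^2<1$. The same inequality gives linear convergence for strongly pseudo-monotone $L$-Lipschitz operators and constant steps $\beta$ with $\chi+\beta^2L^2<1$.

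**Keywords:** variational inequality; pseudo-monotone operator; convex combination; forward–backward–forward method; weak convergence; linear convergence

**Mathematics Subject Classification:** 47H05, 47J25, 49J40, 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\mathcal A:\mathcal H\to\mathcal H$. The *variational inequality problem* is to

$$\text{find } p\in C \text{ such that } \langle \mathcal A(p),x-p\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$

We write $\mathcal S$ for its solution set. Many methods for (1.1) are built from the metric projection $\Pi_C$, which satisfies

$$\langle u-\Pi_C(u),\,x-\Pi_C(u)\rangle\le0,\quad\forall u\in\mathcal H,\ \forall x\in C. \tag{1.2}$$

Korpelevich's extragradient method [1] handles monotone Lipschitz operators with two projections per iteration. Tseng [2] replaced the second projection by an explicit correction. His method is the case $\chi=0$ of

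$$\begin{cases} w_n=\Pi_C\big(\chi z_{n-1}+(1-\chi)z_n-\beta_n\mathcal A(z_n)\big),\\ z_{n+1}=w_n+\beta_n\big(\mathcal A(z_n)-\mathcal A(w_n)\big).\end{cases} \tag{1.3}$$

The inertial case $\chi<0$ was studied for monotone operators by Boţ and Csetnek [3]. Momentum of the opposite sign was analyzed by Morin, Banert and Giselsson [4] for the related forward–reflected–backward method. For pseudo-monotone, Lipschitz and sequentially weakly continuous operators, weak convergence was proved by Vuong [5] for the extragradient method and by Boţ, Csetnek and Vuong [6] for Tseng's method.

Recently, Alsahli, Salisu and Alotaibi [7] studied (1.3) with $\chi\in(0,1/2)$ and a step-size test governed by a parameter $\sigma\in(0,1/\sqrt2)$. Their main theorem [7, Theorem 3.4] gives weak convergence for Lipschitz pseudo-monotone operators that satisfy Condition A, recalled in Section 3. We know of no other proof of it. Their proof has three parts:

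- an energy estimate, derived in the fourteen displays (3.3)–(3.16) of [7];
- the identification of weak cluster points as in [5, 6], through a sequence of tolerances, a further subsequence, perturbed test points and the Minty lemma of Cottle and Yao [8];
- a passage from the energy back to distances, so that Opial's lemma [9] applies.

Table 1 compares these analyses with ours.

**Table 1.** Weak convergence proofs for (1.3). All assume $\mathcal S\neq\emptyset$ and use step sizes bounded away from zero.

| Proof | Parameters | Operator | Cluster points identified by |
|---|---|---|---|
| [2] | $\chi=0$ | monotone, Lipschitz | maximal monotonicity |
| [3] | small $\chi\le0$ | monotone, Lipschitz | maximal monotonicity |
| [6] | $\chi=0$ | pseudo-monotone, Lipschitz, sequentially weakly continuous | perturbed subsequence and Minty lemma |
| [7] | $0<\chi<\frac12$, $\sigma^2<\frac12$ | pseudo-monotone, Lipschitz, Condition A | perturbed subsequence and Minty lemma |
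| Theorem 3.4 | $\chi\ge0$, $\chi+\sigma^2<1$ | pseudo-monotone, continuous, Condition A | one estimate on a fixed ball |

The aim of this paper is to prove the theorem of [7] directly from (1.2), by means of two observations. The first concerns the energy

$$E_n(x):=\|z_n-x\|^2+\chi\|z_{n-1}-x\|^2,$$

which [7] evaluates only at solutions. The difference $E_n-E_{n+1}$ is affine in $x$. It can therefore be computed at $x=w_n$, where the step-size test bounds it at once, and (1.2) carries the bound to every solution. The second observation is that a cluster point outside $\mathcal S$ violates the Minty inequality on a whole ball. This forces $\mathcal A(w_n)\to0$ along the subsequence, and Condition A gives a contradiction.

The shorter argument also proves more. It does not use Lipschitz continuity, and it allows $\sigma\ge1/\sqrt2$ whenever $\chi+\sigma^2<1$. Whether such $\sigma$ are admissible was asked in [7, Section 5]. The linear rate of [7, Theorem 3.5] follows from the same inequality in a few lines.

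One hypothesis needs comment. We assume $\inf\beta_n>0$, which does not appear in the printed statement of [7, Theorem 3.4]. That proof uses it when the factor $1/\beta_{n_j}$ is discarded between (3.18) and (3.19), and both step-size rules proposed there satisfy it. Section 4 shows that the printed statement is false without it, even if $\sum\beta_n=\infty$.

Several ingredients come from earlier work. For $\chi=0$, our energy computation is the standard one for Tseng's method and the hybrid proximal extragradient method [2, 10]; see [11] for a recent account. The same polarization identities occur for $\chi\le0$ in [3]. There the term $\|z_{n-1}-w_n\|^2$ has the unfavorable sign and must be estimated, whereas here we keep it as part of $E_n(w_n)$. The ball estimate is a uniform version of the perturbation in [5, 6], and testing against a ball is familiar from the local boundedness of monotone operators [12]. The move along a segment is Minty's device (see [8]), and the uniqueness argument is Opial's [9]. All of these steps are written out in full.

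## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and a *cluster point* always means the weak limit of a subsequence. The operator $\mathcal A$ is *pseudo-monotone* if, for all $x,w\in\mathcal H$,

$$\langle\mathcal A(x),w-x\rangle\ge0\quad\Longrightarrow\quad\langle\mathcal A(w),w-x\rangle\ge0. \tag{2.1}$$

It is *$\zeta$-strongly pseudo-monotone*, with $\zeta>0$, if the same premise implies $\langle\mathcal A(w),w-x\rangle\ge\zeta\|w-x\|^2$. It is *$L$-Lipschitz* if $\|\mathcal A(w)-\mathcal A(x)\|\le L\|w-x\|$ for all $x,w\in\mathcal H$.

Besides (1.2), the proof of weak convergence uses only two textbook facts [13]. A closed convex set contains the weak limits of its sequences. A bounded sequence has a cluster point, and it converges weakly if it has only one.

## 3. The algorithm and a short convergence analysis

This section states the method of [7] with the enlarged parameter range, proves one inequality, and deduces both convergence theorems from it.

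**Algorithm 1** (Perturbed convex combination method [7])

1. Choose $z_0,z_1\in\mathcal H$, $\beta_1>0$, and $\chi\ge0$, $\sigma>0$ with $\chi+\sigma^2<1$. Set $n=1$.
2. Compute $w_n$ and $z_{n+1}$ by (1.3).
3. Choose $\beta_{n+1}>0$ such that
$$\beta_{n+1}\|\mathcal A(z_n)-\mathcal A(w_n)\|\le\sigma\|z_n-w_n\|. \tag{3.1}$$
4. Increase $n$ by one and return to step 2.

**Remark 3.1.** We will require

$$\inf_n\beta_n>0\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\beta_n}{\beta_{n+1}}\le1. \tag{3.2}$$

If $\mathcal A$ is $L$-Lipschitz, both rules in [7, Remark 3.1] satisfy (3.2). One takes a constant positive step not exceeding $\sigma/L$. The other takes the largest $\beta_{n+1}\le\beta_n$ that satisfies (3.1). This gives a nonincreasing sequence bounded below by $\min\{\beta_1,\sigma/L\}$, which therefore has a positive limit.

For $n\ge1$, put

$$d_n:=\chi z_{n-1}+(1-\chi)z_n-z_{n+1}.$$

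**Lemma 3.2.** *Let the iterates satisfy (1.3) with $\chi\ge0$, and suppose that $\|z_{n+1}-w_n\|\le\theta\|z_n-w_n\|$ for some $n$ and $\theta\geq0$. Then, for every $x\in C$,*

$$2\beta_n\langle\mathcal A(w_n),w_n-x\rangle\ \le\ 2\langle d_n,w_n-x\rangle\ \le\ E_n(x)-E_{n+1}(x)-(1-\chi-\theta^2)E_n(w_n). \tag{3.3}$$

*Proof.* The point projected in (1.3) equals $w_n+d_n-\beta_n\mathcal A(w_n)$, so the first inequality is (1.2). Next, in

$$E_n(x)-E_{n+1}(x)=\chi\|z_{n-1}-x\|^2+(1-\chi)\|z_n-x\|^2-\|z_{n+1}-x\|^2$$

the terms $\|x\|^2$ cancel, leaving a constant minus $2\langle d_n,x\rangle$. Hence

$$E_n(x)-E_{n+1}(x)=E_n(w_n)-E_{n+1}(w_n)+2\langle d_n,w_n-x\rangle. \tag{3.4}$$

The second inequality follows because

$$E_{n+1}(w_n)=\|z_{n+1}-w_n\|^2+\chi\|z_n-w_n\|^2\le(\theta^2+\chi)E_n(w_n).\qquad\square$$

**Remark 3.3.** This remark is not needed below, but it explains the smaller parameter range in [7]. Let $\mathcal A$ be pseudo-monotone and $p\in\mathcal S$. Put $a=z_n-w_n$, $b=z_{n-1}-z_n$ and $\theta_n=\sigma\beta_n/\beta_{n+1}$. Then (3.1), (3.4) and the first inequality in (3.3) give

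$$\begin{aligned}E_n(p)-E_{n+1}(p)&\ge(1-\chi-\theta_n^2)\|a\|^2+\chi\|a+b\|^2\\&=\big(\tfrac12-\theta_n^2\big)\|a\|^2+\chi(1-2\chi)\|b\|^2+\tfrac12\|a+2\chi b\|^2.\end{aligned}$$

The inequality of [7, Theorem 3.2] is what remains when the last square is dropped.

Following [7], we say that $\mathcal A$ satisfies *Condition A* if, for every sequence $\{x_k\}\subset\mathcal H$,

$$x_k\rightharpoonup z\ \text{ and }\ \liminf_{k\to\infty}\|\mathcal A(x_k)\|=0\quad\Longrightarrow\quad\mathcal A(z)=0.$$

**Theorem 3.4.** *Let $\mathcal A:\mathcal H\to\mathcal H$ be continuous and pseudo-monotone and satisfy Condition A. Suppose that $\mathcal S\ne\emptyset$ and that the step sizes satisfy (3.2). Then the sequences $\{z_n\}$ and $\{w_n\}$ of Algorithm 1 converge weakly to the same point of $\mathcal S$.*

*Proof.* **Step 1: the energy decreases.** Fix $\theta>\sigma$ with $c:=1-\chi-\theta^2>0$. By (1.3), (3.1) and (3.2), for all large $n$,

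$$\|z_{n+1}-w_n\|\le\sigma\frac{\beta_n}{\beta_{n+1}}\|z_n-w_n\|\le\theta\|z_n-w_n\|.$$

For $p\in\mathcal S$, (1.1) and (2.1) give $\langle\mathcal A(w_n),w_n-p\rangle\ge0$. So (3.3) yields, for all large $n$,

$$E_{n+1}(p)+c\,E_n(w_n)\le E_n(p).$$

Thus $E_n(p)$ converges, $\{z_n\}$ is bounded, and $E_n(w_n)\to0$. It follows that $z_n-w_n\to0$ and $z_{n+1}-w_n\to0$. Hence $\{w_n\}$ is bounded, $z_{n+1}-z_n\to0$ and $d_n\to0$. Since $\inf\beta_n>0$, the first inequality in (3.3) gives

$$\limsup_{n\to\infty}\langle\mathcal A(w_n),w_n-y\rangle\le0,\quad\forall y\in C. \tag{3.5}$$

**Step 2: cluster points are solutions.** Let $w_{n_k}\rightharpoonup z$, so that $z\in C$. Suppose that $\langle\mathcal A(z),z-v\rangle>0$ for some $v\in C$. By continuity, for small $t\in(0,1)$ the point $y=z+t(v-z)\in C$ satisfies

$$\lim_{k\to\infty}\langle\mathcal A(y),w_{n_k}-y\rangle=t\langle\mathcal A(y),z-v\rangle>0.$$

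Since $\mathcal A$ is continuous and $\{w_n\}$ is bounded, $\langle\mathcal A(x),w_n-x\rangle\to\langle\mathcal A(y),w_n-y\rangle$ as $x\to y$, uniformly in $n$. So there are $\delta>0$ and $k_0$ such that

$$\langle\mathcal A(x),w_{n_k}-x\rangle>0\quad\text{whenever } \|x-y\|\le\delta \text{ and } k\ge k_0.$$

For these $x$ and $k$, (2.1) gives $\langle\mathcal A(w_{n_k}),x-y\rangle\le\langle\mathcal A(w_{n_k}),w_{n_k}-y\rangle$. Maximizing over $x$, we obtain

$$\delta\|\mathcal A(w_{n_k})\|\le\langle\mathcal A(w_{n_k}),w_{n_k}-y\rangle.$$

By (3.5), $\mathcal A(w_{n_k})\to0$. Condition A now gives $\mathcal A(z)=0$, contrary to the choice of $v$. Hence $z\in\mathcal S$.

**Step 3: there is only one cluster point.** Let $p$ and $q$ be cluster points of $\{w_n\}$. Both lie in $\mathcal S$, so by Step 1 the sequence

$$E_n(p)-E_n(q)=2\langle z_n+\chi z_{n-1},q-p\rangle+(1+\chi)\big(\|p\|^2-\|q\|^2\big)$$

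converges. Since $z_n+\chi z_{n-1}-(1+\chi)w_n\to0$, the sequence $\langle w_n,q-p\rangle$ converges too. Its limit equals both $\langle p,q-p\rangle$ and $\langle q,q-p\rangle$, so $p=q$. Therefore $\{w_n\}$ converges weakly to a point of $\mathcal S$, and $\{z_n\}$ has the same weak limit. $\square$

Lipschitz operators are continuous, and the bounds $\chi<1/2$, $\sigma^2<1/2$ imply $\chi+\sigma^2<1$. So Theorem 3.4 contains [7, Theorem 3.4], with its lower bound on the step sizes made explicit.

We turn to the linear rate. If $\mathcal A$ is continuous and strongly pseudo-monotone, then (1.1) has exactly one solution [14, Theorem 2.1]. We use this fact, which [7] takes for granted, only to know that the point $x^*$ below exists.

**Theorem 3.5.** *Let $\mathcal A$ be $\zeta$-strongly pseudo-monotone and $L$-Lipschitz, and let $x^*$ be the solution of (1.1). Let the iterates satisfy (1.3) with $\chi\ge0$ and $\beta_n=\beta>0$, where $c:=1-\chi-\beta^2L^2>0$. Then, for all $n\ge1$,*

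$$\|z_{n+1}-x^*\|^2\le(1-\kappa)^nE_1(x^*),\qquad\kappa:=\min\Big\{\frac c2,\ \frac{\beta\zeta}{1+\chi}\Big\}\in(0,1).$$

*Proof.* Lemma 3.2 applies with $\theta=\beta L$, and $\langle\mathcal A(w_n),w_n-x^*\rangle\ge\zeta\|w_n-x^*\|^2$. Also, the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ gives $E_n(x^*)\le2E_n(w_n)+2(1+\chi)\|w_n-x^*\|^2$. Therefore

$$\kappa E_n(x^*)\le c\,E_n(w_n)+2\beta\zeta\|w_n-x^*\|^2\le E_n(x^*)-E_{n+1}(x^*),$$

and the claim follows by induction. $\square$

This contains [7, Theorem 3.5], where $\chi<1/2$ and $\beta^2L^2<1/2$. It remains to justify the first condition in (3.2).

## 4. Additional examples on the step sizes

In both examples, $\chi$ and $\sigma$ are arbitrary admissible parameters, $\mathcal A$ is monotone and Lipschitz, $\mathcal S=\{0\}$, and $\beta_n/\beta_{n+1}\to1$. Condition A holds because $\mathcal A$ is continuous and the dimension is finite. For $\chi$ and $\sigma$ in the range of [7], every printed hypothesis of [7, Theorem 3.4] is thus satisfied.

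**Example 4.1.** *The condition $\inf\beta_n>0$ cannot be omitted.* Take

$$\mathcal H=\mathbb R,\quad C=[0,\infty),\quad\mathcal A\equiv1,\quad z_0=z_1=2,\quad\beta_n=\frac1{n(n+1)}.$$

Then (3.1) holds trivially, and $z_{n+1}=w_n\ge\chi z_{n-1}+(1-\chi)z_n-\beta_n$. Summing these inequalities gives

$$z_{n+1}+\chi z_n\ge2(1+\chi)-\sum_{j=1}^n\beta_j\ge1.$$

So $\{z_n\}$ does not converge to $0$.

**Example 4.2.** *The condition cannot be weakened to $\sum\beta_n=\infty$.* Take $C=\mathcal H=\mathbb R^2$, and let $\mathcal A$ be the rotation by a right angle. Let $z_0=z_1$ be a unit vector, and let $\beta_n=\varepsilon/n$ with $0<\varepsilon\le\sigma$.

Since $\mathcal A$ is an isometry, (3.1) holds and Lemma 3.2 applies with $\theta=\sigma$. It gives $E_n(0)\le E_1(0)\le2$, so $\|z_n\|\le\sqrt2$ and $\|w_n\|\le2\sqrt2$. Since $C=\mathcal H$, we have $d_n=\beta_n\mathcal A(w_n)$. Thus $s_n:=\|z_{n+1}-z_n\|$ satisfies $s_0=0$ and

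$$s_n\le\chi s_{n-1}+2\sqrt2\,\beta_n,\qquad\|z_n-w_n\|\le\chi s_{n-1}+\sqrt2\,\beta_n.$$

By Minkowski's inequality, $\|(s_n)\|_{\ell^2}\le2\sqrt2\,\|(\beta_n)\|_{\ell^2}/(1-\chi)$. Since also $\|z_{n-1}-w_n\|\le s_{n-1}+\|z_n-w_n\|$, we get $\sum_nE_n(w_n)\le K\varepsilon^2$, where $K$ depends only on $\chi$.

Finally, $\langle d_n,w_n\rangle=0$, so (3.4) gives $E_n(0)-E_{n+1}(0)\le E_n(w_n)$. Hence $E_n(0)\ge1-K\varepsilon^2$ for all $n$. For small $\varepsilon$, the sequence $\{z_n\}$ does not converge to $0$.

## 5. Concluding remarks

Evaluating the energy at $w_n$ reduces the analysis of the perturbed convex combination method to the single inequality (3.3). Together with an estimate on a ball, it yields weak convergence when $\chi+\sigma^2<1$ and the steps satisfy (3.2), for solvable problems whose operator is continuous, pseudo-monotone and satisfies Condition A. It also yields a linear rate for strongly pseudo-monotone Lipschitz operators and constant steps with $\chi+\beta^2L^2<1$.

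For the value $\chi=10^{-4}$ used in the experiments of [7], the admissible range of $\sigma$ now reaches $0.9999$. We have not studied whether larger values of $\sigma$ accelerate the method, and we do not claim that the condition $\chi+\sigma^2<1$ is sharp.
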